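\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\gmax}{\gamma_{\max}}

\begin{document}
\title{Sharp Stepsize Thresholds for Uncoordinated Nash Equilibrium Seeking in Fixed and Switching Strongly Monotone Multi-Coalition Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how fast the stepsizes of $N\ge2$ competing coalitions may decrease when each coalition chooses its own schedule and the cost functions are switched by events, as happens to the long-lived agents of an open game. The games are $\alpha$-strongly monotone and Lipschitz, with a fixed set of agents, a common equilibrium and exact gradients. Consider all non-increasing vanishing schedules that have bounded ratios and stay above $c/t$. Convergence of projected gradient play is guaranteed in fixed games if and only if $\alpha c\ge1/2$, and in switching games if and only if $\alpha c\ge(N-1)/2$. The same holds for any non-increasing vanishing lower bound $\ell(t)$, with $c$ replaced by $\liminf_t\sum_{\tau<t}\ell(\tau)/\ln(1/\ell(t))$. For stepsizes of order $1/t$ and $o(t)$ events up to time $t$, both thresholds also hold for the mass-preserving gradient-tracking algorithm of Lei et al. There the smaller threshold survives $o(\ln t)$ events, whereas $O(\ln t)$ events can force the larger one. As a by-product, individual Robbins--Monro conditions are shown not to ensure convergence, contrary to a theorem stated for that algorithm.
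\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{ulti-coalition} games describe networks in which teams compete while the members of each team share an objective \cite{ye}. Their Nash equilibria (NE) are commonly computed by combining consensus with gradient tracking \cite{nedic}. A safe constant stepsize depends on global quantities, so it is attractive to let every agent use a diminishing stepsize of its own.

Lei et al.\ \cite{lei} recently studied open multi-coalition games, where arrivals and departures change the cost functions of the agents who stay. Each agent there may use any non-increasing stepsize satisfying the Robbins--Monro conditions $\sum\eta=\infty$ and $\sum\eta^2<\infty$. To keep long-lived agents from becoming too slow, they also propose a staircase that is constant on exponentially growing intervals and lies above $\eta_0/t$. This combination suggests a question. \emph{Suppose the agents agree only on a floor below which their stepsizes will not fall. How high must the floor be, and does the answer change when events keep switching the game?}

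Existing guarantees mostly restrict the relation between the stepsizes of different players. Pang and Hu \cite{pang} treat multi-cluster games with unequal but constant stepsizes. Shifted copies of one power law are used in \cite{jiang}. Asynchronous stochastic approximation requires asymptotically balanced cumulative stepsizes \cite{borkar,yu}, and separated time scales are studied in \cite{chasnov}. Closest to our question, Yousefian, Nedi\'c and Shanbhag \cite[Prop.~3]{yousefian} allow noise and freely varying stepsize ratios. They require the relative spread of the stepsizes to stay below a constant smaller than $\alpha/L$, where $L$ is the Lipschitz constant. Other works strengthen the assumption on the game, since asynchronous updates can destroy convergence \cite{wang}, or modify the learning rule \cite{hsieh}. Time-varying monotone games are analyzed in \cite{duvocelle}. We are not aware of an exact condition, for fixed or switching games, that each coalition can check on its own schedule.

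The contributions are the following. Throughout, the switched games have the same agents and the same NE.
\begin{enumerate}
\item A floor $\ell$ is assigned an index $\chi(\ell)$, with $\chi(c/t)=c$. It guarantees convergence of projected gradient play in all fixed $\alpha$-strongly monotone Lipschitz games exactly when $2\alpha\chi(\ell)\ge1$. This condition involves neither $L$, nor $N$, nor the ratios of the stepsizes.
\item Under switching, the threshold becomes $2\alpha\chi(\ell)\ge N-1$. Bounded stepsize ratios are assumed only in the case of equality. Thus switching raises the required floor by the factor $N-1$, although the NE never moves.
\item For stepsizes of order $1/t$ and $o(t)$ events, both thresholds are proved for the distributed algorithm of \cite{lei}. The transition between them takes place at logarithmically many events. A two-agent example with compact action sets shows that \cite[Thm.~3]{lei} needs a further hypothesis.
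\end{enumerate}

Several ingredients are classical. The quantity $-1/\chi$ appears in Bena\"im's shadowing theory \cite{benaim}. The condition $2\alpha c>1$ is familiar from the convergence \emph{rate} of noisy iterations \cite{chung}, whereas here it concerns convergence itself, without noise. Lyapunov functions built from the residual are used in \cite{rosen,cai}. The counterexamples combine parametric resonance \cite{magnus} with destabilizing switching \cite{liberzon}.

Sections II--IV fix the notation, the model and the algorithm. Section V states the results, Section VI gives examples, and Section VII concludes. The main proofs are in the Appendix.

\section{Preliminaries}
\subsection{Notations}
The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_2$ the spectral norm. For a closed convex set $\Omega$, $\Proj_\Omega$ is the projection and $\mathcal N_\Omega(x)$ the normal cone at $x$. The all-ones vector is $\one$, and $a_+=\max\{a,0\}$. When the time $t$ is omitted, a superscript $+$ means time $t+1$. Constants $C$ may change from line to line. They do not depend on time or on the state, and they depend on a window parameter $K$ only when written $C_K$.

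\section{Problem formulation}
\subsection{Switching Multi-Coalition Game Model}
There are $n$ agents in $N\ge2$ nonempty coalitions $\mathcal V_1,\dots,\mathcal V_N$ of sizes $n_i$. Agent $v$ chooses $x_v$ in a nonempty closed interval $\Omega_v$, possibly unbounded. Let $\Omega=\prod_v\Omega_v$, and let $x_i$ collect the decisions of coalition $i$. At time $t\ge1$, agent $v$ has a continuously differentiable cost $f_v^t$, and coalition $i$ minimizes $\sum_{v\in\mathcal V_i}f_v^t$ over $x_i$. The pseudo-gradient $g^t$ has blocks
\[
g_i^t(x)=\sum_{v\in\mathcal V_i}\nabla_if_v^t(x).
\]
An \emph{event} occurs at $t$ if $f_v^{t+1}\ne f_v^t$ for some $v$. Let $\nu(t)$ count the events up to time $t$. The game is \emph{fixed} if there are none.

\begin{remark}
This model isolates one effect of openness in \cite{lei}, namely the change in the costs of the agents who stay. The decisions and fresh stepsizes of transient agents are not modeled.
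\end{remark}

\subsection{Communication Mechanism}
Decision estimates are mixed by a symmetric stochastic matrix $P\in\R^{n\times n}$. Gradient estimates are mixed by a symmetric stochastic matrix $\hat P$ with one diagonal block per coalition. Let $\phi=\one\one^\top/n$, and let $\hat\phi$ be block diagonal with blocks $\one\one^\top/n_i$. We require
\[
\sigma:=\max\{\|P-\phi\|_2,\ \|\hat P-\hat\phi\|_2\}<1 .
\]
This holds for the matrices $I-\varepsilon\mathcal L$ of \cite{lei}, where $\mathcal L$ is the Laplacian of a connected unweighted graph and $0<\varepsilon<1/n$.

\section{Distributed algorithm}
We recall the algorithm of \cite{lei} in matrix form. Row $v$ of $Y\in\R^{n\times n}$ is the estimate $y_v^\top$ of the joint decision held by agent $v$. For $v\in\mathcal V_i$, row $v$ of $Q_t(Y)$ contains $\nabla_if_v^t(y_v)^\top$ in the columns $\mathcal V_i$ and zeros elsewhere. With $\boldsymbol\eta(t)=\mathrm{diag}(\eta_v(t))$ and $\eta_v(t)>0$,
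\begin{equation}\label{alg}
\begin{aligned}
Y(t+1)&=\mathbf{Proj}\big(PY(t)-\boldsymbol\eta(t)S(t)\big),\\
S(t+1)&=\hat PS(t)+Q_{t+1}(Y(t+1))-Q_t(Y(t)).
\end{aligned}
\end{equation}
Here $\mathbf{Proj}$ projects each diagonal entry $Y_{vv}$ onto $\Omega_v$. The initialization $S=Q_t(Y)$ gives the mass identity $\hat\phi S(t)=\hat\phi Q_t(Y(t))$ at all later times. After one step, $Y_{vv}\in\Omega_v$ also holds.

The \emph{effective stepsize} of coalition $i$ is
\[
\gamma_i(t)=\frac1{n\,n_i}\sum_{v\in\mathcal V_i}\eta_v(t).
\]
Let $\gmin(t)$ and $\gmax(t)$ be the smallest and largest of these, and let $D(t)$ be the diagonal matrix with blocks $\gamma_i(t)I_{n_i}$. The full-information counterpart of \eqref{alg} is \emph{projected gradient play},
\begin{equation}\label{gp}
x(t+1)=\Proj_\Omega\big(x(t)-D(t)g^t(x(t))\big),\qquad x(t)\in\Omega .
\end{equation}
Trajectories of either iteration may start at any time.

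\section{Convergence analysis}
\begin{assumption}\label{a1}
Every $g^t$ is $\alpha$-strongly monotone and $L$-Lipschitz on $\R^n$, where $0<\alpha<L$. All the games have the same NE $x^*$, that is, $-g^t(x^*)\in\mathcal N_\Omega(x^*)$ for all $t$.
\end{assumption}
\begin{assumption}\label{a2}
Each $\gamma_i(t)$ is positive, non-increasing, and tends to zero.
\end{assumption}

A \emph{floor} is a positive non-increasing sequence $\ell(t)\to0$. The stepsizes are \emph{above} $\ell$ if $\gmin(t)\ge\ell(t)$ for all $t$. They are \emph{comparable} if $\gmax/\gmin$ is bounded. Define
\[
\chi(\ell)=\liminf_{t\to\infty}\frac{\sum_{\tau<t}\ell(\tau)}{\ln(1/\ell(t))}\in[0,\infty].
\]
For instance, $\chi(c/t)=c$, and $\chi(ct^{-p})=\infty$ for $0<p<1$.

\begin{theorem}[Fixed games]\label{t1}
Let $\ell$ be a floor and $\alpha>0$.
\begin{enumerate}
\item Suppose Assumptions \ref{a1} and \ref{a2} hold, the game is fixed, and the stepsizes are above $\ell$. If $2\alpha\chi(\ell)>1-\alpha^2/L^2$, and in particular if $2\alpha\chi(\ell)\ge1$, then every trajectory of \eqref{gp} converges to $x^*$.
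\item If $2\alpha\chi(\ell)<1$, there are a fixed quadratic game with $\Omega=\R^n$ and comparable stepsizes above $\ell$, satisfying Assumptions \ref{a1} and \ref{a2}, for which \eqref{gp} has an unbounded trajectory.
\end{enumerate}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

The first part rests on the residuals, weighted by the stepsizes. Cutting a stepsize can only lower this quantity. An event, however, changes the residuals abruptly, and the next theorem shows that the resulting loss is real.

\begin{theorem}[Switching games]\label{t2}
Let $\ell$ be a floor and $\alpha>0$.
\begin{enumerate}
\item Suppose Assumptions \ref{a1} and \ref{a2} hold and the stepsizes are above $\ell$. If $2\alpha\chi(\ell)>N-1$, or if $2\alpha\chi(\ell)=N-1$ and the stepsizes are comparable, then every trajectory of \eqref{gp} converges to $x^*$, however often events occur.
\item If $2\alpha\chi(\ell)<N-1$, there are a switching sequence of at most $N$ distinct quadratic games with $\Omega=\R^n$ and comparable stepsizes above $\ell$, satisfying Assumptions \ref{a1} and \ref{a2}, for which \eqref{gp} has an unbounded trajectory.
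\end{enumerate}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

The counterexamples exist for all coalition sizes, and their stepsizes are square summable whenever $\ell$ is. For unknown $\alpha$ we obtain the exact counterpart of the condition $\sum\ell=\infty$.

\begin{corollary}\label{c1}
Under Assumptions \ref{a1} and \ref{a2}, a floor $\ell$ guarantees convergence of \eqref{gp} for all $\alpha$ and $L$ if and only if
\[
\frac{\sum_{\tau<t}\ell(\tau)}{\ln(1/\ell(t))}\longrightarrow\infty .
\]
This is true both for fixed and for switching games.
\end{corollary}
\begin{proof}
If $\chi(\ell)=\infty$, use Theorem \ref{t2}. Otherwise use the second part of Theorem \ref{t1} with a small $\alpha$.
\end{proof}

For the distributed algorithm we add the following conditions. Both schedules considered in \cite{lei} are of the required order.

\begin{assumption}\label{a3}
There are $0<c\le\bar c$ with $c/t\le\gamma_i(t)\le\bar c/t$ for all $i$ and all large $t$. There are $\beta,G\ge0$ such that, for all $t$ and $v\in\mathcal V_i$, $\nabla_if_v^t$ is $\beta$-Lipschitz on $\R^n$ and $\|\nabla_if_v^t(x^*)\|\le G$.
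\end{assumption}

Let $E(t)=\|Y(t)-\one x^{*\top}\|$.

\begin{theorem}[Distributed algorithm]\label{t3}
Fix the coalitions, $P$, $\hat P$, $\alpha$ and $c$.
\begin{enumerate}
\item Under Assumptions \ref{a1}--\ref{a3}, every trajectory of \eqref{alg} satisfies $E(t)\to0$ in each of the cases
\[
\text{(a) } 2\alpha c\ge N-1\text{ and }\nu(t)=o(t);\qquad
\text{(b) } 2\alpha c\ge1\text{ and }\nu(t)=o(\ln t).
\]
\item If $2\alpha c<N-1$, there are quadratic games with $\Omega=\R^n$ and non-increasing staircase stepsizes, satisfying Assumptions \ref{a1}--\ref{a3} and $\nu(t)=O(\ln t)$, for which \eqref{alg} has a trajectory with unbounded $E(t)$. If $2\alpha c<1$, the game can be taken fixed.
\end{enumerate}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

If each agent keeps $\eta_v(t)\ge\eta_0/t$, then one may take $c=\eta_0/n$. The two thresholds become $\eta_0\ge n/(2\alpha)$ and $\eta_0\ge n(N-1)/(2\alpha)$. In the switching counterexample the dwell times between events grow geometrically, so long dwell times alone do not restore the smaller threshold.

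\begin{corollary}\label{c2}
There is a fixed game of two single-agent coalitions with compact action intervals and stepsizes of order $1/t$, satisfying Assumptions \ref{a1}--\ref{a3}, with the following property. At a suitable starting time, almost every $Y$ in the unit ball generates a trajectory of \eqref{alg} with $E(t)\not\to0$.
\end{corollary}
\begin{proof}See the Appendix.\end{proof}

\begin{remark}
This example meets the hypotheses of \cite[Thm.~3]{lei}, which asserts convergence. The argument there uses a lower bound on $\langle x-x^*,D(g(x)-g(x^*))\rangle$ by a positive multiple of $\gmin\|x-x^*\|^2$. Strong monotonicity does not imply such a bound for unequal stepsizes.
\end{remark}

\begin{remark}
Our counterexamples use staircases with staggered cuts. They do not affect the particular rule of \cite{lei} with a common base $a$, namely $\eta_v(t)=\eta_v^0\psi(t-T_v+1)$ with $\psi(t)=a^{-\lfloor\log_at\rfloor}\ge1/t$. Since $\psi$ is monotone, $\gamma_i-p_i\psi$ is then absolutely summable for suitable constants $p_i>0$. Along \eqref{gp}, the function $V=\sum_i\|x_i-x_i^*\|^2/p_i$ satisfies $V^+\le(1-2\alpha\min_ip_i/t+\zeta_t)V$ with $\zeta_t\ge0$ summable. This gives \eqref{unif} below for all $t\ge s$ with $s$ large. The proof of Theorem \ref{t3} then yields convergence under Assumptions \ref{a1}--\ref{a3} for every $c>0$, provided $\nu(t)=o(t)$.
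\end{remark}

\section{Examples}
The divergent staircases can be analyzed in closed form, so we give exact examples in place of a simulation. Both use formulas \eqref{omega} and \eqref{gain} of the Appendix, where $\lambda$ is the limiting gain per stage.

\begin{example}
Two agents have the costs $\frac\alpha2x_1^2+\omega x_1x_2$ and $\frac\alpha2x_2^2-\omega x_1x_2$. One resets its effective stepsize to $c/t$ at the times $t=4^k$, the other at the times $t=2\cdot4^k$. Both keep it constant in between. This is the construction with $m=r=2$. For $\omega$ as in \eqref{omega}, the gain is $\lambda=\sqrt2\,e^{-3\alpha c/2}$. Hence there is a divergent trajectory whenever $\alpha c<(\ln2)/3$.
\end{example}

\begin{example}
The linear dependence on $N$ does not require ill-conditioned games. Take $m=N$, $r^{N-1}=4$ and $\alpha c(r-1)=1/4$. Then $\lambda=2e^{-5/8}>1$. Moreover $\delta=3/8$ and $\vartheta\le\pi/2+2\delta/\pi<1.82$, so $\omega^2=4\alpha^2(\vartheta^2+\delta^2)<14\alpha^2$ and $L<4\alpha$. By convexity, $r-1\le3/(N-1)$. Thus the floor $(N-1)/(12\alpha t)$ already fails for switching games with $L/\alpha<4$. For every fixed game, the floor $1/(2\alpha t)$ suffices.
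\end{example}

\section{Conclusion}
For strongly monotone games with a common NE, uncoordinated non-increasing stepsizes need a floor of index $1/(2\alpha)$ if the game is fixed and $(N-1)/(2\alpha)$ if it switches. Within the range of Theorem \ref{t3}, gradient tracking leaves both thresholds unchanged. We have not settled the equality case of Theorem \ref{t2} for non-comparable stepsizes, or the effect of newcomers whose decisions interact with those of the incumbents.

\appendix
Throughout, $e=x-x^*$. We begin with the construction behind all the negative results.

\emph{Test games.} Let $2\le m\le N$ and $\Omega=\R^n$. Choose one agent in each of the coalitions $1,\dots,m$ and call their decisions $z_1,\dots,z_m$. These indices are read modulo $m$. In the game $\Gamma_k$ every agent $v$ has the cost $\frac\alpha2x_v^2$, and in addition the chosen agent $k$ pays $\omega z_kz_{k+1}$ to the chosen agent $k+1$. Assumption \ref{a1} holds with $x^*=0$ and $L=\sqrt{\alpha^2+\omega^2}$.

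Given $r>1$ and $c>0$, \emph{stage $k$} is a time interval on which the game is $\Gamma_k$ and
\begin{equation}\label{stage}
\gamma_{k-j}=c\,r^{j-k},\qquad j=0,\dots,m-1 .
\end{equation}
The remaining coalitions copy the stepsize of coalition $1$. Passing to stage $k+1$ divides $\gamma_{k+1}$ by $r^m$ and changes no other stepsize in \eqref{stage}. If $m=2$, the games $\Gamma_1$ and $\Gamma_2$ differ only in the sign of $\omega$, which is immaterial below. In that case we use $\Gamma_1$ in every stage, so the game is fixed.

\begin{lemma}\label{l1}
If $2\alpha\chi(\ell)<m-1$, then $r$, $\omega$ and the stages can be chosen so that the stepsizes are comparable, lie above $\ell$ and satisfy Assumption \ref{a2}, and \eqref{gp} has an unbounded trajectory. The stepsizes are square summable if $\ell$ is.
\end{lemma}
\begin{proof}
Write $\chi=\chi(\ell)$ and take $c=1$. Choose $r>1$ with $r^{m-1}\le2$ and $2\alpha r^{m+1}\chi<m-1$. Then choose $\omega\ge8\alpha$ so large that
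\[
\mu_0:=\Big(\frac{m-1}2-\alpha r^{m+1}\chi\Big)\ln r-\frac{7\alpha r^m}{\omega}>0 .
\]
In stage $k$ put $h=r^{-k}$ and $\xi=(z_k/\sqrt{\gamma_k},\,z_{k+1}/\sqrt{\gamma_{k+1}})$. Then
\[
\xi^+=\xi\pm\omega r^{(m-1)/2}h\,J\xi-\alpha h\,\mathrm{diag}(1,r^{m-1})\,\xi ,
\]
where $J$ is the rotation by $\pi/2$. The component of $\xi^+$ along $\xi$ lies between $(1-\alpha r^{m-1}h)\|\xi\|$ and $\|\xi\|$. Its component along $\pm J\xi$ lies between $\frac34\omega h\|\xi\|$ and $\frac74\omega h\|\xi\|$. Hence there is $k_0\ge1$ such that, for $k\ge k_0$, we have $\omega h\le1/4$ and $\|\xi^+\|\ge e^{-\alpha r^mh}\|\xi\|$, and each step turns $\xi$ in a fixed direction by an angle in $[\omega h/2,2\omega h]$.

Let $t_k=\min\{t:\ell(t)\le r^{-k}\}$. Start stage $k_0$ at $T_{k_0}=t_{k_0}$, with $z_{k_0}=1$ and all other decisions zero. Before that time use a sufficiently large common stepsize. Let stage $k+1$ start at the first time $T_{k+1}>\max\{T_k,t_{k+1}\}$ at which $\xi$ makes an angle of at most $2\omega h$ with the second coordinate axis. This sector cannot be jumped over, so
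\begin{equation}\label{wait}
T_{k+1}-\max\{T_k,t_{k+1}\}\le\frac{2\pi}{\omega h}+2\le\frac7{\omega h}.
\end{equation}
Since $T_k\ge t_k$, the stepsizes are above $\ell$. They are comparable and satisfy Assumption \ref{a2}.

Let $\rho_k$ be the norm of the vector $\xi$ of stage $k$ at time $T_k$. The cut at $T_{k+1}$ multiplies $z_{k+1}/\sqrt{\gamma_{k+1}}$ by $r^{m/2}$. Therefore
\[
\rho_{k+1}\ge r^{m/2}\cos(2\omega r^{-k})\exp\big(-\alpha r^{m-k}(T_{k+1}-T_k)\big)\rho_k .
\]
The infinite product of the cosines is positive. For $t<t_{j+1}$ we have $r^{-j}<r\ell(t)$, so \eqref{wait} gives
\[
\sum_{j=k_0}^{k-1}r^{-j}(T_{j+1}-T_j)\le r\sum_{\tau<t_k}\ell(\tau)+\frac{7k}\omega .
\]
As $\|x(T_k)\|\ge r^{-k/2}\rho_k$, it follows that
\[
\ln\|x(T_k)\|\ge\frac{m-1}2k\ln r-\alpha r^{m+1}\sum_{\tau<t_k}\ell(\tau)-\frac{7\alpha r^mk}\omega-C .
\]
Let $t\to\infty$ along a sequence attaining the lower limit $\chi$, and take $k=\lfloor\log_r(1/\ell(t))\rfloor$. Then $t_k\le t$, so $\sum_{\tau<t_k}\ell(\tau)\le(\chi+o(1))k\ln r$. Hence $\ln\|x(T_k)\|\ge(\mu_0-o(1))k\to\infty$.

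Finally, the same splitting of the stages gives $\sum_jr^{-2j}(T_{j+1}-T_j)\le r^2\sum_t\ell(t)^2+(7/\omega)\sum_jr^{-j}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t1}]
Part 2 is Lemma \ref{l1} with $m=2$. For part 1, put
\[
\Delta=x^+-x,\qquad u=-D^{-1}\Delta,\qquad h=g(x^+)-g(x).
\]
Since $\Omega$ is a product, \eqref{gp} gives $u-g(x)\in\mathcal N_\Omega(x^+)$. Thus $w:=u+h$ belongs to $g(x^+)+\mathcal N_\Omega(x^+)$, and $x^+=\Proj_\Omega(x^+-D^+(g(x^+)-w))$. Comparing this with the next step of \eqref{gp}, block by block, and using strong monotonicity of $g+\mathcal N_\Omega$, we obtain
\begin{equation}\label{res}
\|u_i^+\|\le\|u_i+h_i\|,\qquad \alpha\|e^+\|\le\|w\|\le(1+L\gmax)\|u\|.
\end{equation}
If $u=0$ at some time, the trajectory stays at $x^*$. Assume otherwise, and define
\[
\mathcal K=\sum_i\gamma_i\|u_i\|^2,\qquad U=\|u\|^2,\qquad \bar\gamma=\mathcal K/U\in[\gmin,\gmax].
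\]
We have $\mathcal K=-\langle u,\Delta\rangle$. By Cauchy--Schwarz, $\|\Delta\|^2=\bar\gamma\mathcal K(1+\zeta^2)$ for some $\zeta\ge0$. From $\gamma_i^+\le\gamma_i$ and \eqref{res},
\begin{equation}\label{kin}
\mathcal K^+\le\mathcal K-2\langle\Delta,h\rangle+\gmax\|h\|^2
\le\mathcal K\big[1-(2\alpha-L^2\gmax)\bar\gamma(1+\zeta^2)\big].
\end{equation}

Let $B=\sqrt{L^2-\alpha^2}$. The component of $h$ orthogonal to $\Delta$ has norm at most $B\|\Delta\|$. The component of $u$ along $\Delta$ is $-\mathcal K\Delta/\|\Delta\|^2$, and its orthogonal component has norm $\mathcal K\zeta/\|\Delta\|$. Hence $\langle u,h\rangle\le-\mathcal K(\alpha-B\zeta)$, and
\begin{equation}\label{plain}
U^+\le U\big[1-2\bar\gamma(\alpha-B\zeta)+L^2\gmax\bar\gamma(1+\zeta^2)\big].
\end{equation}

Set $\kappa=2\alpha^2/B^2$, $\Psi=\ln\mathcal K+\kappa\ln U$ and $\alpha_t=\alpha-(1+\kappa)L^2\gmax(t)/2$. For large $t$ we have $\alpha_t>0$, and \eqref{kin} and \eqref{plain} give
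\[
\Psi^+-\Psi\le-2\bar\gamma\big[\alpha_t(1+\zeta^2)+\kappa\alpha-\kappa B\zeta\big]
\le-2\bar\gamma\Big[\alpha_t+\kappa\alpha-\frac{\kappa^2B^2}{4\alpha_t}\Big].
\]
The last bracket tends to $\alpha L^2/B^2$. So for every $\theta\in(0,\alpha L^2/B^2)$ there is $s_0$, depending only on $\theta,\alpha,L$ and the stepsizes, such that
\begin{equation}\label{fixedbound}
U(t)^{1+\kappa}\le\frac{\gmax(s)}{\gmin(t)}\exp\Big(-2\theta\sum_{\tau=s}^{t-1}\gmin(\tau)\Big)U(s)^{1+\kappa},\qquad t\ge s\ge s_0 .
\end{equation}
The hypothesis reads $2\alpha\chi(\ell)>B^2/L^2$, so $\theta$ can be chosen with $2\theta\chi(\ell)>1$. Since $\gmin\ge\ell$ and $\ell(t)\to0$, the right side of \eqref{fixedbound} tends to zero. By \eqref{res}, $e(t)\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
Part 2 is Lemma \ref{l1} with $m=N$. For part 1, let $h=g^t(x)-g^t(x^*)$. Nonexpansiveness gives $\|e_i^+\|\le\|e_i-\gamma_ih_i\|$. For $0\le\epsilon\le1/2$ define
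\[
W=\sum_i\|e_i\|^2\prod_{j\ne i}\gamma_j^{1-\epsilon},\qquad
V=\sum_i\varrho_i^{\epsilon-1}\|e_i\|^2,\qquad \varrho_i=\gamma_i/\gmin .
\]
Let $\tilde V=\sum_i\varrho_i^{\epsilon-1}\|e_i^+\|^2$, with the weights of time $t$. The weights of $W$ are non-increasing in time and proportional to those of $V$. Hence a bound $\tilde V\le aV$ implies $W^+\le aW$.

If $\epsilon=0$, then $\|e\|^2\ge V$ gives, for large $t$,
\[
\tilde V\le V-\gmin(2\alpha-L^2\gmax)\|e\|^2\le\big[1-(2\alpha-L^2\gmax)\gmin\big]V .
\]

If $\epsilon>0$, assume $\varrho_i\le M$ and put $\zeta_i=1-\varrho_i^{\epsilon-1}\in[0,1)$. Then $\zeta_i\ge1-\varrho_i^{-1/2}\ge(\varrho_i-1)/(2M)$, so $0\le\varrho_i^\epsilon-1\le2M\epsilon\zeta_i$. Also $\|e\|^2=V+\sum_i\zeta_i\|e_i\|^2$ and $\|e\|^2\le MV$. Therefore
\[
\sum_i\varrho_i^\epsilon\langle e_i,h_i\rangle
\ge\alpha V+\sum_i\zeta_i\big(\alpha\|e_i\|^2-2M\epsilon\|e_i\|\|h_i\|\big)
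\ge(\alpha-C_0\epsilon^2)V,
\]
where $C_0=M^3L^2/\alpha$. It follows that $\tilde V\le[1-(2\alpha-2C_0\epsilon^2-C\gmax)\gmin]V$.

In both cases, with $C_0\epsilon^2$ read as $0$ if $\epsilon=0$, every $\theta\in(0,\alpha-C_0\epsilon^2)$ satisfies
\begin{equation}\label{switchbound}
\|e(t)\|^2\le\Big(\frac{\gmax(s)}{\gmin(t)}\Big)^{(N-1)(1-\epsilon)}\exp\Big(-2\theta\sum_{\tau=s}^{t-1}\gmin(\tau)\Big)\|e(s)\|^2
\end{equation}
for $t\ge s$ and $s$ large. Convergence follows once $2\theta\chi(\ell)>(N-1)(1-\epsilon)$. If $2\alpha\chi(\ell)>N-1$, this is achieved with $\epsilon=0$. In the equality case it is achieved with any $0<\epsilon<\min\{1/2,\alpha/C_0\}$.
\end{proof}

Two further lemmas transfer these estimates to \eqref{alg}.

\begin{lemma}\label{l2}
Let Assumptions \ref{a1}--\ref{a3} hold and let $s$ be large. Trajectories of \eqref{gp} satisfy $\|e(t)\|\le C_K\|e(s)\|$ for $s\le t\le Ks$. Moreover, there is $\mu>0$ such that
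\begin{equation}\label{unif}
\|e(t)\|\le C(s/t)^\mu\|e(s)\|,\qquad t\ge s,
\end{equation}
if $2\alpha c\ge N-1$, or if $2\alpha c\ge1$ and no event occurs in $[s,t)$.
\end{lemma}
\begin{proof}
The first claim follows from $\|e^+\|\le(1+L\bar c/t)\|e\|$. Note that $\sum_{\tau=s}^{t-1}\gmin(\tau)\ge c\ln(t/s)$. If $2\alpha c\ge N-1$, then \eqref{unif} follows from \eqref{switchbound}.

In the remaining case we may assume $t\ge2s$. If the coordinate $g_v(x^*)$ is nonnegative, then $x_v^+-x_v\le L\gmax\|e\|$. If it is negative, the same bound holds for $x_v-x_v^+$. So on $[s,2s]$ both the variation of $x_v$ in one direction and its net displacement are at most $C\|e(s)\|$. Hence
\[
\sum_{\tau=s}^{2s-1}\gmin(\tau)\|u(\tau)\|\le\sum_{\tau=s}^{2s-1}\|x(\tau+1)-x(\tau)\|\le C\|e(s)\|.
\]
Some $s'\in[s,2s)$ therefore has $\|u(s')\|\le C\|e(s)\|$. Apply \eqref{fixedbound} from $s'$ to $t-1$ with $2\theta c>1$, and then \eqref{res}.
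\end{proof}

For a state of \eqref{alg} that satisfies the mass identity and $Y_{vv}\in\Omega_v$, define
\[
\bar y=Y^\top\one/n,\quad \hat x=\Proj_\Omega(\bar y),\quad d=\|Y-\one\hat x^\top\|,\quad b=\|S-\hat\phi S\|,\quad R=E+b+G .
\]
Then $d=\min_{x\in\Omega}\|Y-\one x^\top\|\le E$.

\begin{lemma}\label{l3}
Let Assumptions \ref{a1}--\ref{a3} hold and let $K\ge2$ be an integer. For large $s$, let $x(\cdot)$ solve \eqref{gp} with $x(s)=\hat x(s)$, and put $\epsilon_s=\sqrt{(1+\nu(Ks))/s}$. Then, for $s\le t\le Ks$, we have $R(t)\le C_KR(s)$ and
\begin{equation}\label{shadow}
\|Y(t)-\one x(t)^\top\|\le C_K\big(d(s)+\epsilon_sR(s)\big).
\end{equation}
\end{lemma}
\begin{proof}
The mass identity gives $\|S\|\le CR$, so $\|\boldsymbol\eta S\|\le CR/t$. The map $\mathbf{Proj}$ is nonexpansive. It fixes $Y$ and every $\one x^\top$ with $x\in\Omega$.

Let $Y_\perp=Y-\phi Y$. The diagonal of $Y$ lies in $\Omega$, so $\|\bar y-\hat x\|\le\|Y_\perp\|$ and $d^2\le(n+1)\|Y_\perp\|^2$. Hence
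\[
\|PY-\one\hat x^\top\|^2\le d^2-(1-\sigma^2)\|Y_\perp\|^2\le\rho^2d^2
\]
for a constant $\rho\in[\sigma,1)$. Also $\|Y^+-Y\|\le2d+CR/t$. Let $I_t$ be the indicator of an event at $t$. Then \eqref{alg} gives
\begin{equation}\label{three}
E^+\le E+\frac{CR}t,\qquad d^+\le\rho d+\frac{CR}t,\qquad b^+\le\rho b+Cd+\frac{CR}t+CI_t(E+G).
\end{equation}
In particular, for large $t$,
\begin{equation}\label{bcrude}
b^+\le\tfrac{1+\rho}2\,b+C(E+G).
\end{equation}
Thus $b(t)\le b(s)+C(\max_{s\le\tau\le t}E(\tau)+G)$. Gronwall's inequality, applied to this maximum, yields $R(t)\le C_KR(s)$. Summing the last two inequalities in \eqref{three} now gives
\begin{equation}\label{sum}
\sum_{t=s}^{Ks}\frac{d(t)+b(t)}t\le C_K\epsilon_s^2R(s).
\end{equation}
By the mass identity and the definition of $\gamma_i$,
\begin{equation}\label{mean}
(\boldsymbol\eta S)^\top\one=nDg^t(\hat x)+O\big((d+b)/t\big).
\end{equation}

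Write $x^+=x-Du$, where $u=g^t(x)+w$ and $w\in\mathcal N_\Omega(x^+)$. By Lemma \ref{l2}, $\|u\|\le\|g^t(x)\|\le C_KR(s)$. For $X=Y-\one x^\top$, nonexpansiveness gives
\[
\|X^+\|^2\le\|X\|^2-2\big\langle PX,\boldsymbol\eta S-\one(Du)^\top\big\rangle+C_KR(s)^2/t^2 .
\]
We have $\|PX-\one(\hat x-x)^\top\|\le d$. By \eqref{mean}, the inner product therefore equals
\[
n\big\langle\hat x-x,\,D(g^t(\hat x)-g^t(x)-w)\big\rangle
\]
up to an error of at most $C_KR(s)(d+b)/t$. Now use $\langle\hat x-x^+,Dw\rangle\le0$ and $n\|\hat x-x\|^2\le\|X\|^2$. This gives
\[
\|X^+\|^2\le(1+C/t)\|X\|^2+C_KR(s)\Big(\frac{d+b}t+\frac{R(s)}{t^2}\Big).
\]
Since $\|X(s)\|=d(s)$, \eqref{shadow} follows from \eqref{sum}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t3}]
\emph{Part 1.} Let $K\ge4$ be even. Call a window $[s,Ks]$ \emph{good} if we are in case (a), or if we are in case (b) and no event occurs in $[s,Ks)$. On a good window, Lemmas \ref{l2} and \ref{l3} give
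\[
E_*:=\max_{Ks/2\le t\le Ks}E(t)\le CK^{-\mu}E(s)+C_K\big(d(s)+\epsilon_sR(s)\big).
\]
By \eqref{three} and \eqref{bcrude}, there is $C_1$, independent of $K$, such that
\[
d(Ks)\le C_KR(s)/s,\qquad b(Ks)\le C_1(E_*+G)+C_KR(s)/s .
\]
Put $F=E+(b-C_1G)_+$, so that $R\le F+(1+C_1)G$. Then
\[
F(Ks)\le CK^{-\mu}F(s)+C_K\big(d(s)+\epsilon_s(F(s)+G)\big).
\]
On any other window the same holds with $C_K$ in place of $CK^{-\mu}$.

Fix $K$ with $CK^{-\mu}\le1/4$, and set $Z=F+2C_Kd$ with the constant of the last display. In both cases $\epsilon_s\to0$. So for all large $s$,
\begin{equation}\label{rec}
Z(Ks)\le a(s)Z(s)+C_K\epsilon_sG,
\end{equation}
where $a(s)=1/2$ on good windows and $a(s)$ is a constant on the others.

Take $s=K^j$. In case (a) all windows are good, so $Z(K^j)\to0$. In case (b) only $o(k)$ of the first $k$ windows are not good, and $\epsilon_{K^j}\le K^{-j/3}$ for large $j$. Hence, along each trajectory,
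\[
Z(K^k)\le e^{o(k)}\sum_{j=0}^k2^{-(k-j)}K^{-j/3}\longrightarrow0 .
\]
Inside a window, $E(t)\le C_K(Z(s)+\epsilon_sG)$ by the two lemmas. Thus $E(t)\to0$.

\emph{Part 2.} Take $m=N$, or $m=2$ for a fixed game, so that $2\alpha c<m-1$. Use the test games, with stage $k$ equal to $\{t:r^k\le t<r^{k+1}\}$ and $\eta_v=n\gamma_i$ for $v\in\mathcal V_i$. Then $c\le t\gamma_i(t)\le cr^m$, $G=0$ and $\nu(t)=O(\ln t)$.

Put $p=c(r-1)$, $q=pr^{m-1}$ and $\delta=\alpha(q-p)/2$. Choose $\vartheta\in(\pi/2,\pi)$ and $\omega>0$ with
\begin{equation}\label{omega}
\vartheta\cos\vartheta+\delta\sin\vartheta=0,\qquad pq\,\omega^2=\vartheta^2+\delta^2 .
\end{equation}
As $k\to\infty$, the action of \eqref{gp} on $(z_k,z_{k+1})$ over stage $k$ tends to
\[
\exp\begin{pmatrix}-\alpha p&-\omega p\\ \omega q&-\alpha q\end{pmatrix}
=e^{-\alpha(p+q)/2}\left[\cos\vartheta\,I+\frac{\sin\vartheta}\vartheta\begin{pmatrix}\delta&-\omega p\\ \omega q&-\delta\end{pmatrix}\right],
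\]
up to the sign of $\omega$ when $m=2$. By \eqref{omega}, the upper left entry vanishes and $\sin\vartheta/\vartheta=1/(\omega\sqrt{pq})$. So $(1,0)$ is sent to $(0,\pm\lambda)$, where
\begin{equation}\label{gain}
\lambda=r^{(m-1)/2}\exp\Big(-\frac{\alpha c}2(r-1)(1+r^{m-1})\Big).
\end{equation}
As $r\downarrow1$, $\ln\lambda/\ln r\to(m-1)/2-\alpha c>0$. Fix $r$ with $\lambda>1$.

Let $s_j$ be the last instant of stage $mj$. The transition matrix of \eqref{gp} from $s_j$ to $s_{j+1}$ tends to a matrix $\mathsf M$. The unit vector $\mathsf e$ of the coordinate $z_1$ satisfies $\mathsf M\mathsf e=\pm\lambda^m\mathsf e$.

Over the same interval, \eqref{alg} acts on $(Y,S-\hat\phi S)$ by a linear map $A_j$. There is no projection, so \eqref{mean} gives $\bar y^+=\bar y-Dg^t(\bar y)+O((d+b)/t)$. By \eqref{sum} with $K>r^m$,
\[
\bar y(s_{j+1})=\mathsf M\bar y(s_j)+o(1)R(s_j).
\]
The event-free interval preceding $s_{j+1}$ has length tending to infinity. By \eqref{three}, $d(s_{j+1})+b(s_{j+1})=o(1)R(s_j)$. Thus $A_j$ converges to the map
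\[
A:(Y,S-\hat\phi S)\mapsto(\one(\mathsf M\bar y)^\top,0).
\]

We finish with the standard cone argument. Split a state as $\xi_1+\xi_2$ according to the eigenvalues of $A$ of modulus greater than $1$ and at most $1$. In suitable norms, $|A\xi_1|\ge\lambda_1|\xi_1|$ and $|A\xi_2|\le\lambda_2|\xi_2|$ with $\lambda_1>\lambda_2>1$. For any fixed $\Lambda>0$ and all large $j$, $A_j$ maps the cone $|\xi_2|\le\Lambda|\xi_1|$ into itself and multiplies $|\xi_1|$ there by at least $\lambda_2$. The initial state $Y=\one\mathsf e^\top$, $S=Q_{s_j}(Y)$ does not depend on $j$. It has $\xi_1\ne0$, because $A$ maps it to an eigenvector with eigenvalue $\pm\lambda^m$. It therefore lies in such a cone, and for large $j$ its trajectory is unbounded. By \eqref{bcrude}, $E(t)$ is unbounded.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c2}]
Take $n=N=2$ and $P=I-\varepsilon\mathcal L$ with $0<\varepsilon<1/2$, so that $P$ is invertible. Here $S=Q(Y)$, and the state is $Y$ alone. Let $2\alpha c<1$ and take the divergent fixed game just constructed. Add $\frac H2(|x_v|-1)_+^2$ to the cost of each agent, where $2(\alpha+H)c\ge1$. The game remains $\alpha$-strongly monotone with NE $0$, and it is unchanged near $0$.

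First omit the projection. The added gradient is $Hx_v-H\,\Proj_{[-1,1]}(x_v)$. So the iteration is the linear one for the test game of modulus $\alpha+H$, plus an input of norm at most $C/t$. By \eqref{rec} with $G=0$, the transition matrices of that linear iteration have norm at most $C(s/t)^{\mu'}$ for some $\mu'>0$ and all large $s\le t$. The sums $\sum_{\tau\le t}(\tau/t)^{\mu'}/\tau$ are bounded. Hence all trajectories that start in the unit ball at a large time $s$ stay in one bounded set. Choose compact intervals $\Omega_v$ so large that the projection never acts on these trajectories.

For large $t$, an unprojected step is $Y\mapsto PY$ plus a map with Lipschitz constant $O(1/t)$. It is therefore a bi-Lipschitz bijection, and preimages of null sets are null. A trajectory tending to $0$ eventually follows the linear iteration of the original test game. At some large time $t$ it thus lies in the subspace of states whose linear trajectories from time $t$ tend to $0$. By Theorem \ref{t3} this subspace is proper. The convergent initial states in the unit ball consequently lie in a countable union of null sets.
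\end{proof}

\end{document}
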